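\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\EN}{E_N}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}

\begin{document}

\begin{center}
\textbf{\large Censored Quantile Regression with Many Controls and Unrecorded Strata}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines how accurately a treatment coefficient can be estimated when the observations are independent but not identically distributed and the model describes their average distribution, as in a proportionally stratified sample with unrecorded strata. The treatment is binary with an $s_\mu$-sparse linear propensity score, the outcome index is $s_\beta$-sparse, and the controls are bounded, well conditioned and polynomially many. For censored quantile regression with location-shift errors and $s_\mu\le s_\beta\le N^{1-\kappa}$, where $\kappa>0$ is fixed, the minimax rate is
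\[
N^{-1/2}+\min\{s_\beta/N,\ (s_\mu/N)^{2/3}\}
\]
up to logarithms. Ignoring logarithms, root-$N$ inference is therefore possible exactly when $s_\beta\lesssim N^{1/2}$ or $s_\mu\lesssim N^{1/4}$. With an i.i.d.\ sample from the same population, cross-fitting attains the root-$N$ rate whenever $s_\mu s_\beta\lesssim N$. Thus no estimator retains the product condition of double/debiased machine learning once the strata are hidden. For linear regression with a bounded outcome, we obtain the minimax rate for both orderings of $s_\mu$ and $s_\beta$.
\end{abstract}

\section{Introduction}

Earnings, wealth and medical spending are often censored, and the surveys that record them are usually stratified. Public files frequently mask the strata. In the simplest case the observations are independent but not identically distributed (i.n.i.d.), and their average distribution is the population. This departure from random sampling is commonly regarded as harmless. Every sample mean remains unbiased and its variance can only fall, so the usual standard errors are conservative.

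With many controls the question is harder. \citet{hong} studies censored quantile regression for i.n.i.d.\ data using double/debiased machine learning (DML), and adopts cross-fitting to avoid restrictions on model complexity. Under i.i.d.\ sampling, cross-fitting does offer such a gain. If the treatment and outcome equations have $s_\mu$ and $s_\beta$ relevant controls, a doubly robust score needs only $s_\mu s_\beta\ll N$, ignoring logarithms \citep{dml}. A simple treatment equation pays for a complicated outcome equation. The theorem in \citet{hong}, however, requires both sparsities to be below $N^{1/3}$, as does the method of \citet{bck}, which uses no sample splitting. This leaves open whether the gain from cross-fitting is available without identical distributions.

We show that it is not, when the model is imposed on the population and the strata are arbitrary, and we find what replaces it. Consider a binary treatment with a sparse linear propensity score, bounded and well-conditioned controls, and location-shift errors. For $s_\mu\le s_\beta\le N^{1-\kappa}$, the minimax rate for the quantile treatment effect is
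\[
N^{-1/2}+\min\left\{\frac{s_\beta}{N},\ \left(\frac{s_\mu}{N}\right)^{2/3}\right\}
\]
up to logarithms. For example, let $s_\mu=N^{1/3}$ and $s_\beta=N^{3/5}$. A random sample gives the rate $N^{-1/2}$. For stratified samples from the same populations, the best guarantee is about $N^{-4/9}$, although no sample mean has become less precise.

The lower bound applies to every estimator, even one that observes the latent outcome. The matching upper bound uses no sample splitting, and its new branch is attained by a Lasso with a much larger penalty than usual. The loss comes from missing design information: the product condition returns if the researcher is told how to divide the sample into two halves that each represent the population. The phenomenon is not special to censoring. Section 4 gives the minimax rate for linear regression with a bounded outcome, for both orderings of $s_\mu$ and $s_\beta$.

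\subsection{Literature review}

Censored quantile regression originates with \citet{powell}. \citet{hong} builds on the two-step estimator of \citet{bh}. High-dimensional versions of Powell's estimator are studied by \citet{mvdg} and \citet{bg}. Our score combines the artificial censoring of \citet{rt} and \citet{hp} with the propensity residual of \citet{rmn}. We claim no novelty for the score itself.

For uncensored outcomes, \citet{bch} and \citet{bck} allow i.n.i.d.\ data when both equations are very sparse. The minimax theory of \citet{cg}, \citet{jm}, \citet{bfz} and \citet{bcnz} concerns i.i.d.\ samples. Its main message is that the sparser equation governs root-$N$ inference, with threshold $\sqrt N/\log p$ in exactly sparse Gaussian models.

Recent papers give sufficient conditions for cross-fitting in surveys, including \citet{an}, \citet{chiba} and \citet{karim}. The preprint \citet{onepsu} points out that folds containing different strata can respond differently to the same regression error. The closest precedent for our lower bound is \citet{garg}, who test properties of an average of discrete distributions. They show that uniformity testing with a sublinear sample is impossible with one draw per distribution. It becomes possible with two draws, but only if the labels are kept.

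To our knowledge, the rate above and the threshold $N^{1/4}$ are new. The main technical step is a change of variable in the complex plane, which converts a treatment effect into a change of stratification plus a small change in a nuisance parameter. We then make the nuisance change sparse by moment matching, in the manner of \citet{lns} and \citet{cl}. The upper bound uses the fact that a simple fit can leave a residual nearly uncorrelated with every control, an idea familiar from \citet{hkrr}.

\subsection{Plan of the paper}

Section 2 describes the population and the sampling scheme. Section 3 gives the estimator and the main results. Section 4 treats linear regression, and Section 5 concludes. All proofs are in the Appendix.

\textit{Notation.} We write $\EN f=N^{-1}\sum_i f(W_i)$ and $Pf=\int f\,dP$, with norms $\|f\|_N^2=\EN f^2$ and $\|f\|_P^2=Pf^2$. The symbol $\Pr$ refers to the law of the whole sample. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. Throughout, $L=\log N$. The constants $c,C$, and those implicit in $\lesssim$, depend only on the fixed numbers $\tau,\kappa,K$ below.

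\section{Censored quantile regression model}

\subsection{Censored quantile regression}

Fix $\tau\in(0,1)$. In the population $P$,
\begin{equation}\label{model}
y=\max(y^*,0),\qquad y^*=d\theta+x'\beta+\epsilon,\qquad Q_\tau(\epsilon\mid d,x)=0 .
\end{equation}
Here $d\in\{0,1\}$ is the treatment and $x\in\mathbb R^p$ contains an intercept and the controls. The target is the quantile treatment effect $\theta$. It lies in a known bounded interval, and units are chosen so that $|\theta|\le1$. The treatment equation is
\begin{equation}\label{treat}
P(d=1\mid x)=x'\mu,\qquad v=d-x'\mu .
\end{equation}
We impose a location shift on a range above the censoring point. For some unknown distribution function $F$,
\begin{equation}\label{shift}
P(y^*\le q\mid d,x)=F(q-d\theta-x'\beta),\qquad 0\le q\le3 .
\end{equation}
This holds whenever $\epsilon$ is independent of $(d,x)$, as in the Tobit model. It is a favorable case for DML, because a doubly robust score exists. A lower bound under \eqref{shift} also holds in every larger, heteroskedastic model.

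\subsection{High-dimensional setting with unrecorded strata}

The dimension $p$ may exceed $N$. The vectors $W_i=(y_i^*,d_i,x_i)$ are independent, with unknown laws $P_1,\dots,P_N$ satisfying
\begin{equation}\label{avg}
\frac1N\sum_{i=1}^N P_i=P .
\end{equation}
The researcher observes $(y_i,d_i,x_i)$. We call $(P_1,\dots,P_N)$ an \emph{array}, and its distinct laws \emph{strata}. Equation \eqref{avg} says that each stratum is sampled in proportion to its population share. The model \eqref{model}--\eqref{shift} need not hold within a stratum.

For every fixed function $f$, the average $\EN f$ has mean $Pf$ and variance at most $Pf^2/N$. The difficulty concerns estimated functions. If a random fold overrepresents a stratum, its complement underrepresents it. A fit computed on one fold is then correlated with the sampling error of the other.

\section{The estimator and the minimax rate}

\subsection{The Neyman-orthogonal score}

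Let $h(q)=\min\{\max(q-1,0),1\}$. For a candidate effect $a\in[-1,1]$, a vector $\bar\mu$ and a function $g$, define
\[
\psi(a,\bar\mu,g)=(d-x'\bar\mu)\{h(y-da)-g(x)\}.
\]

\begin{lem}\label{score}
Suppose that \eqref{model}--\eqref{shift} hold. Then
\[
E_P[h(y-d\theta)\mid d,x]=g_0(x):=\Psi(x'\beta)
\]
for a nondecreasing $1$-Lipschitz function $\Psi:\mathbb R\to[0,1]$. For square-integrable $x'\bar\mu$ and $g$,
\[
P\psi(\theta,\bar\mu,g)=P[x'(\bar\mu-\mu)\,(g-g_0)].
\]
\end{lem}

\subsection{Estimation algorithm}

The Lasso of a response $R$ on $x$ with penalty $\lambda$ is any minimizer of $\frac12\EN(R-x'b)^2+\lambda\|b\|_1$. Let $s_\mu\le s_\beta$ be known bounds on $\|\mu\|_0$ and $\|\beta\|_0$, and let $K$ bound the controls. Set
\[
\lambda_0=8K\sqrt{\frac{\log(pN)}N},\qquad
\lambda(s)=\left(\frac{L}{s^2N}\right)^{1/6}.
\]
Put $M=\lceil N^{1/3}\rceil$. Let $\mathcal G$ be the finite class of functions $M^{-1}\sum_{i=1}^M I(x'b>q_i)$, where $\|b\|_0\le s_\beta$ and all $b_j,q_i$ lie in $N^{-2}\mathbb Z\cap[-N,N]$.

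\medskip
\noindent\textbf{Algorithm}
\begin{enumerate}
\item Compute $\hat\mu$ by the Lasso of $d$ on $x$ with penalty $\lambda_0$.
\item Let $\tilde\theta$ minimize $|\EN\psi(a,\hat\mu,0)|$ over $[-1,1]$. Put $\tilde R=h(y-d\tilde\theta)$.
\item[3-1.] If $(s_\mu L/N)^{2/3}\le s_\beta L/N$, compute $\hat\gamma$ by the Lasso of $\tilde R$ on $x$ with penalty $\lambda(s_\mu)$. Put $\hat g(x)=x'\hat\gamma$.
\item[3-2.] Otherwise, let $\hat g$ minimize $\EN(\tilde R-g)^2$ over $\mathcal G$.
\item[4.] Let $\hat\theta$ minimize $|S(a)|$ over $[-1,1]$, where $S(a)=\EN\psi(a,\hat\mu,\hat g)$.
\end{enumerate}

\subsubsection*{Comment 1. The large penalty}
Step 3-1 does not try to estimate $g_0$. It seeks a sparse fit whose residual has small correlation with each control. A larger penalty reduces overfitting and increases the sensitivity to $\hat\mu$. The choice $\lambda(s_\mu)$ balances these two errors.

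\subsubsection*{Comment 2. Computation}
With Step 3-1, the algorithm consists of two Lassos and two scalar searches. Step 3-2 is an exhaustive search, used only to establish the rate on the other branch.

\subsection{Asymptotic properties}

\subsubsection{Regularity conditions}

Fix $K\ge1$ and $0<\kappa\le\min(\tau,1-\tau)/16$. The integers $p,s_\mu,s_\beta$ may depend on $N$. Write $\smin=\min(s_\mu,s_\beta)$ and $\smax=\max(s_\mu,s_\beta)$.

\medskip
\noindent\textit{Condition S.} (1) $\|\mu\|_0\le s_\mu$, $\|\beta\|_0\le s_\beta$, $\|\beta\|\le K$ and $|\theta|\le1$. (2) $1\le\smin\le\smax\le N^{1-\kappa}$ and $\smax\le p\le N^K$.

\medskip
\noindent\textit{Condition X.} (1) $\|x\|_\infty\le K$ and $\kappa\le x'\mu\le1-\kappa$ almost surely. (2) The eigenvalues of $P[xx']$ lie in $[\kappa,K]$.

\medskip
\noindent\textit{Condition I.} $P(d=1,\ b<y<b+1)\ge\kappa$ for $0\le b\le2$.

\medskip
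Condition I ensures that there are enough uncensored outcomes to identify $\theta$. Let $\mathcal A_N$ be the set of arrays whose average satisfies \eqref{model}--\eqref{shift} and Conditions S, X and I. Let $\mathcal A_N(H)$ be the subset with at most $H$ strata. Thus $\mathcal A_N(N)=\mathcal A_N$, and $\mathcal A_N(1)$ is i.i.d.\ sampling.

\subsubsection{Main results}

The first result is the lower bound. It holds for either ordering of the sparsities.

\begin{thm}\label{lower}
There is $c>0$ such that, for all large $N$ and all $1\le H\le N$,
\[
\inf_{\hat\theta}\ \sup_{\mathcal A_N(H)}\Pr\left(|\hat\theta-\theta|\ge c\left[\frac1{\sqrt N}+\min\left\{\frac HN,\ \frac{\smax}N,\ \frac1{L^5}\Big(\frac{\smin}N\Big)^{2/3}\right\}\right]\right)\ge\frac13 .
\]
The infimum includes randomized estimators and estimators that observe $y_1^*,\dots,y_N^*$.
\end{thm}

The algorithm matches this bound for $H=N$, up to logarithms. Define
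\[
r_N=\min\left\{\frac{\smax L}{N},\ \Big(\frac{\smin L}{N}\Big)^{2/3}\right\}.
\]

\begin{thm}\label{upper}
Suppose that $s_\mu\le s_\beta$. Then $\hat\theta-\theta=O_P(N^{-1/2}+r_N)$ uniformly over $\mathcal A_N$.
\end{thm}

To compare with cross-fitting, call a nonrandom partition $I_1,I_2$ of the sample \emph{representative} if $|I_k|\ge N/3$ and $|I_k|^{-1}\sum_{i\in I_k}P_i=P$ for $k=1,2$. Under i.i.d.\ sampling, every partition with these sizes is representative. So is a partition that divides each stratum equally. The cross-fitted estimator runs Steps 1, 2 and 3-2 on each half. It then runs Step 4 on the whole sample, using for each observation the fits from the other half.

\begin{thm}\label{cf}
Suppose that $s_\mu\le s_\beta$. Uniformly over the arrays in $\mathcal A_N$ for which a given partition is representative, the cross-fitted estimator has error
\[
O_P\left(N^{-1/2}+L\sqrt{s_\mu s_\beta}/N\right).
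\]
\end{thm}

Theorems \ref{lower} and \ref{cf} concern the same populations. Ignoring logarithms, they separate the two sampling schemes throughout the region
\[
s_\mu\gg N^{1/4},\qquad s_\beta\gg N^{1/2},\qquad s_\mu s_\beta\ll N .
\]
The separation requires only $H\gg\sqrt N$ strata, so the average stratum can be large.

The same boundary governs confidence sets. Let $\hat\sigma^2=\max\{\kappa,\EN\psi(\hat\theta,\hat\mu,\hat g)^2\}$, and let $z$ be the $1-\xi/2$ standard normal quantile.

\begin{cor}\label{ci}
Suppose that $s_\mu\le s_\beta$.
\begin{enumerate}
\item[(i)] If $s_\beta L=o(N^{1/2})$ or $s_\mu L=o(N^{1/4})$, then
\[
CI=\{a\in[-1,1]:\sqrt N|S(a)|\le z\hat\sigma\}
\]
satisfies $\liminf_N\inf_{\mathcal A_N}\Pr(\theta\in CI)\ge1-\xi$. Its diameter is uniformly $O_P(N^{-1/2})$.
\item[(ii)] If $s_\beta/N^{1/2}\to\infty$ and $s_\mu\ge N^{1/4}L^8$, then no confidence set has both properties for any $\xi<1/3$.
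\end{enumerate}
\end{cor}

The exponent $2/3$ has a simple informal explanation. Suppose that the controls distinguish $t$ cells. Comparisons within cells can have bias of order $t/N$, because stratification changes the covariance between the cell averages of treatment and outcome by an unknown amount. One could rely on the propensity score instead. But $s_\mu$ of its coefficients can have the undetectable size $N^{-1/2}$. Against outcome coefficients of size $t^{-1/2}$, they produce bias $s_\mu/\sqrt{tN}$. The two biases agree at $t=(s_\mu^2N)^{1/3}$. The proof shows that no other feature of the data resolves this ambiguity.

\section{Application to linear regression}

Consider an uncensored outcome with $|y|\le1$ and $E_P[y\mid d,x]=d\theta+x'\beta$. Let $\mathcal L_N$ be the set of arrays whose average satisfies this model, \eqref{treat}, and Conditions S and X. Define $\mathcal L_N(H)$ as before. Heteroskedasticity is unrestricted.

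\begin{thm}\label{linear}
For either ordering of $s_\mu$ and $s_\beta$, the lower bound of Theorem \ref{lower} holds over $\mathcal L_N(H)$. An estimator computed from two Lassos has error $O_P(N^{-1/2}+r_N)$ uniformly over $\mathcal L_N$.
\end{thm}

On the branch with exponent $2/3$, the estimator gives the usual penalty to the sparser equation and the large penalty to the other one.

\section{Conclusion}

Proportional stratification never harms a sample mean, but it can slow the best attainable rate for a treatment coefficient when the strata are hidden. In the models studied here, one extra variable in the data file, marking two representative halves, restores the product condition of DML.

The results have some limits. The bounds differ by logarithmic factors, and the tuning uses sparsity bounds. For censored outcomes, the upper bound requires \eqref{shift} and $s_\mu\le s_\beta$. Also, \citet{hong} imposes the quantile restriction on each observation and bounds the fourth moments of all normalized linear combinations of the controls. Our least favorable arrays satisfy neither restriction: their strata are related to the outcome, and their controls are rotated cell dummies. Theorem \ref{lower} therefore does not contradict that paper's theorem, and the minimax rate under those additional restrictions is not determined here.

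\appendix
\part*{Appendix}

\section*{Notation}

We write $a\lesssim_P b$ for $a=O_P(b)$. Upper bounds are proved along an arbitrary sequence of admissible arrays, which gives uniformity. Total variation distance is denoted by TV. For $c,\omega\in\mathbb C^3$, the product $c\cdot\omega=\sum_i c_i\omega_i$ involves no conjugation. The sample size is always taken sufficiently large.

\section{Proof of the theoretical results}

\subsection{Proof of Lemma \ref{score}}

We have $h(y-d\theta)=\int_1^2I(y>q+d\theta)\,dq$. Since $q+d\theta\in[0,3]$, we may replace $y$ by $y^*$ and apply \eqref{shift}. This gives the first claim with
\[
\Psi(b)=\int_1^2\{1-F(q-b)\}\,dq,
\]
whose derivative is $F(2-b)-F(1-b)\in[0,1]$ almost everywhere. The second claim follows by expanding the score and using the first claim and $E_P[v\mid x]=0$. \qed

\subsection{Proof of Theorem \ref{lower}}

We construct two priors on arrays whose effects differ by a multiple of $t/N$ and whose sample laws are asymptotically indistinguishable.

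\subsubsection{Reduction to two-by-two tables}

The law of a pair $(D,B)\in\{-1,1\}^2$ is determined by its \emph{moment vector} $c=(ED,EB,E[DB])$. Its probabilities are $\{1+c\cdot(D,B,DB)\}/4$. We use only moment vectors in $\mathcal C=[-1/6,1/6]^3$, so every probability is at least $1/8$.

Let $t\le\smax$ be a power of two. Let $(X_{jl})$ be a $t\times t$ Hadamard matrix whose first column consists of ones. Put $f_0=\min(\tau,1-\tau)/4$. From a cell $j\le t$ and a pair $(D,B)$, generate an observation as follows. Set $d=(1+D)/2$. Let the first $t$ entries of $x$ be row $j$ of $X$, and let the others be independent random signs. Draw $y^*$ uniformly from one of the intervals $[-2,-1]$, $[-1,3]$ and $[3,4]$, chosen with respective probabilities
\[
\tau-f_0-f_0B,\qquad 4f_0,\qquad 1-\tau-3f_0+f_0B .
\]
This is a fixed Markov kernel. It commutes with averaging and cannot increase TV.

Suppose that, under the average law, the cell is uniform, each cell has its moment vector in $\mathcal C$, and
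\begin{equation}\label{slope}
E[B\mid D,j]=b_j+\vartheta D
\end{equation}
with a common slope $|\vartheta|\le1/2$. Then
\[
P(y^*\le q\mid d,x)=\tau+f_0\{q-b_j-\vartheta D\},\qquad -1\le q\le3 .
\]
Since $|b_j+\vartheta D|<1$, equations \eqref{model}--\eqref{shift} hold with $F(e)=\tau+f_0e$ on $[-1,4]$ and
\begin{equation}\label{par}
\theta=2\vartheta,\qquad x'\beta=b_j-\vartheta,\qquad x'\mu=\tfrac12(1+E[D\mid j]).
\end{equation}
Both $\beta$ and $\mu$ are supported on the first $t$ coordinates. Moreover, $P[xx']$ is the identity, $\|\beta\|\le1$, and $x'\mu\in[5/12,7/12]$. The probability in Condition I is at least $5f_0/12\ge\kappa$. Only the smaller sparsity bound remains to be checked.

For the term $N^{-1/2}$, take $t=1$ and i.i.d.\ observations with moment vector $0$ or $(0,0,c_1/\sqrt N)$. These arrays belong to $\mathcal A_N(1)$ and their effects differ by $2c_1/\sqrt N$. The chi-squared divergence of the samples is at most $e^{c_1^2}-1$. For small $c_1$, their TV is at most $1/4$, and the two-point testing bound applies. It remains to prove the bound for the minimum in the theorem.

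\subsubsection{The arrays}

Fix $k=\lceil10/\kappa\rceil+1$. A \emph{block} is a list of $k$ moment vectors $c_1,\dots,c_k\in\mathcal C$ with sum zero. Its polynomial is $\prod_{i=1}^k(1+c_i\cdot\omega)$. This belongs to $1+V$, where $V$ is the space of real polynomials in $\omega=(\omega_1,\omega_2,\omega_3)$ of degree at most $k$ with no constant or linear terms.

\begin{lem}\label{blocks}
There are a finite set $\mathcal B$ of blocks and a polynomial $\Pi_0\in1+V$ with the following property. Every $\Pi$ in a neighborhood of $\Pi_0$ in $1+V$ is a convex combination of the polynomials of $\mathcal B$, with weights continuous in $\Pi$.
\end{lem}

\begin{proof}
The zero block has polynomial $1$. Hence the affine hull of all block polynomials is $1+V'$ for a subspace $V'\subset V$. Multiplying a block by a number in $[0,1]$ gives another block. It follows that $V'$ contains each homogeneous component of positive degree of every block polynomial.

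For $2\le r\le k$ and small $b\in\mathbb R^3$, take $r-1$ copies of $b$, one copy of $-(r-1)b$, and $k-r$ zeros. The component of degree $r$ is $-(r-1)(b\cdot\omega)^r$. These powers span the homogeneous polynomials of degree $r$, so $V'=V$. Choose $\dim V+1$ affinely independent block polynomials and let $\Pi_0$ be their barycenter.
\end{proof}

To \emph{draw a block from $\Pi$} means to draw from $\mathcal B$ with these weights. Put
\[
n=\left\lfloor\frac N{(k+1)t}\right\rfloor,\qquad w=\frac{tn}N .
\]
Then $n\gtrsim N^\kappa$ and $c\le w\le1$. Give cell $j$ a group of $n$ \emph{free} observations with a common moment vector $c_j$. Also give it $n$ blocks from $\mathcal B$, with one observation for each moment vector in each block. The remaining $N-t(k+1)n$ observations have a uniform cell and moment vector zero.

Under the average law, the cell is uniform and cell $j$ has moment vector exactly $wc_j$, whichever blocks are used. There are at most $C_0t$ strata, where $C_0=2+k|\mathcal B|$. Take $t$ to be the largest power of two not exceeding
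\begin{equation}\label{tchoice}
\min\{H/C_0,\ \smax,\ (\smin^2N)^{1/3}L^{-5}\}.
\end{equation}
If this number is below one, the term $N^{-1/2}$ already proves the theorem.

Our priors put the $(k+1)n$ observations assigned to each cell in uniformly random order. Let $T_j$ contain their counts for the three values of $(D,B)$ other than $(-1,-1)$. Given $(T_1,\dots,T_t)$, the sample has the same law under all these priors. It therefore suffices to compare the laws of the counts.

\subsubsection{Hiding the treatment effect in one cell}

Let $\varphi(u)$ be the probability density proportional to $e^{-L^2u^2/2}$ on $[-1/10,1/10]$. Let $\sigma>0$ be a small constant and put $\zeta=\sigma w/n$. We define moment vectors $c^1(u,m)$ and $c^0(u,m)$, a shift $\delta(u)$, and an auxiliary vector $\alpha(u,m)$.

If $s_\mu\le s_\beta$, put $\chi=1-w^2m^2$ and
\begin{align*}
c^1&=(m,\ \chi u,\ wm\chi u+\zeta\chi), & \delta&=\sigma L^2u/n,\\
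c^0&=(m+\delta,\ \chi u,\ w(m+\delta)\chi u), & \alpha&=(1,\ 0,\ w\chi u).
\end{align*}
If $s_\mu>s_\beta$, put $\chi=1-w^2u^2$ and
\begin{align*}
c^1&=(u,\ m+w\zeta u,\ wmu+\zeta), & \delta&=\sigma u(L^2\chi+3w^2)/n,\\
c^0&=(u,\ m+\delta,\ w(m+\delta)u), & \alpha&=(0,\ \chi,\ w\chi u).
\end{align*}
In both cases these are polynomials in $(u,m)$ with bounded degrees and coefficients. The shift $\delta$ is odd and is $O(L^2/n)$. Both moment vectors lie in $\mathcal C$ when $|u|\le1/10$ and $|m|\le1/7$. Direct substitution gives
\begin{equation}\label{key}
n(c^1-c^0)=\sigma(\partial_u\alpha-L^2u\alpha).
\end{equation}

The slope in \eqref{slope} equals $\operatorname{Cov}(D,B)/\operatorname{Var}(D)$. It is $w\zeta$ for the moment vector $wc^1$ and zero for $wc^0$. In the first case, $ED$ equals $wm$ and $w(m+\delta)$, respectively. In the second case, these are the respective values of the intercept in \eqref{slope}.

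\begin{lem}\label{cell}
For a sufficiently small constant $\sigma>0$, there are polynomials $\Pi_{u,m}$ in the neighborhood of Lemma \ref{blocks}, continuous in $(u,m)$, with the following property. For every $|m|\le1/10$, the two laws of a cell's counts described below have TV at most $CN^{-3/2}$.
\begin{enumerate}
\item[(0)] Draw $u\sim\varphi$, use the free moment vector $c^0(u,m)$, and draw the blocks independently from $\Pi_0$.
\item[(1)] Draw $u\sim\varphi$, use the free moment vector $c^1(u,m)$, and draw the blocks independently from $\Pi_{u,m}$.
\end{enumerate}
\end{lem}

\begin{proof}
We suppress $m$.

\textbf{Step 1. Choice of the blocks.} For $\omega\in\mathbb C^3$, set $\hat u=u+\sigma\alpha(u)\cdot\omega$ and define
\[
\Phi_u(\omega)=\Pi_0(\omega)\,\frac{1+c^0(\hat u)\cdot\omega}{1+c^1(u)\cdot\omega}\,
\exp\left\{\frac{\log(1+\sigma\,\partial_u\alpha\cdot\omega)-L^2(\hat u^2-u^2)/2}{n}\right\}.
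\]
On the polydisc $\|\omega\|_\infty\le1$, the denominator has modulus at least $1/2$. Also, $\hat u-u=O(\sigma)$, $c^1-c^0=O(\sigma)$ and $L^2\le n$. For small $\sigma$, the function $\Phi_u$ is therefore analytic there, with $|\Phi_u-\Pi_0|\le C\sigma$. Its Taylor coefficients are real and $\Phi_u(0)=1$. By \eqref{key},
\[
\nabla\Phi_u(0)=c^0-c^1+\frac\sigma n(\partial_u\alpha-L^2u\alpha)=0 .
\]
Let $\Pi_u$ be its Taylor polynomial of degree $k$. Then $\Pi_u\in1+V$. By Cauchy's estimates, its coefficients are within $C\sigma$ of those of $\Pi_0$. Fix $\sigma$ so small that Lemma \ref{blocks} applies. For $\omega$ in a fixed neighborhood of zero, the same estimates give
\begin{equation}\label{taylor}
\Phi_u(\omega)/\Pi_u(\omega)=1+O(\|\omega\|^{k+1}).
\end{equation}

\textbf{Step 2. Large frequencies.} We compare the characteristic functions of the counts at $\xi\in[-\pi,\pi]^3$. Each outcome of a free observation has probability at least $1/8$. Its characteristic function thus has modulus at most $e^{-c\|\xi\|^2}$. If $\|\xi\|>L^{3/4}/\sqrt n$, the characteristic functions of both laws are bounded by $e^{-cL^{3/2}}$.

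\textbf{Step 3. Small frequencies.} Let $\|\xi\|\le L^{3/4}/\sqrt n$. The characteristic function of one observation is affine in its moment vector $c$. It can be written as $z_0(1+c\cdot\omega)$, where $z_0$ is its value at $c=0$ and $\|\omega\|\lesssim\|\xi\|$. The characteristic function of law (0) is $\int_{-1/10}^{1/10}f(u)\,du$, where
\[
f(u)=\varphi(u)\,z_0^{(k+1)n}\{(1+c^0(u)\cdot\omega)\Pi_0(\omega)\}^n .
\]
Using the Gaussian formula for $\varphi$, extend $f$ to an entire function. By Cauchy's theorem, we may replace the interval of integration by the curve $u\mapsto\hat u$, together with two straight segments joining the corresponding endpoints.

On these segments the argument is $\pm1/10+O(\|\omega\|)$, so $|\varphi|\lesssim Le^{-L^2/400}$. The factor $1+c^0\cdot\omega$ differs from its value at the real endpoint by a relative error $O(\|\omega\|^2)$. At that endpoint, $f/\varphi$ is a characteristic function and has modulus at most one. The segments therefore contribute at most $CL\exp(CL^{3/2}-L^2/400)$.

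On the curve, the definition of $\Phi_u$ gives the exact identity
\[
f(\hat u)\,\frac{d\hat u}{du}=\varphi(u)\,z_0^{(k+1)n}\{(1+c^1(u)\cdot\omega)\Phi_u(\omega)\}^n .
\]
If $\Phi_u$ is replaced by $\Pi_u$, the right side becomes $\varphi(u)$ times the conditional characteristic function of law (1). By \eqref{taylor}, this replacement changes the integral by at most
\[
Cn\|\omega\|^{k+1}\lesssim L^{k+1}n^{-(k-1)/2}\lesssim L^{k+1}N^{-5}.
\]

\textbf{Step 4. Inversion.} The two characteristic functions differ by $O(N^{-9/2})$, uniformly in $\xi$. By Fourier inversion, so does each pair of point probabilities. The counts take $O(N^3)$ values, which proves the lemma.
\end{proof}

\subsubsection{Making the nuisance shift sparse}

Lemma \ref{cell} exchanges the treatment effect for a small shift $\delta$ in every cell. The next lemma lets us replace this dense shift by a sparse one.

\begin{lem}\label{moments}
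Let $\eta>0$, $0<\rho\le1$, and let $J\ge1$ be an integer. Let $\nu$ be the law of a variable that is zero with probability $1-\rho$ and uniform on $[-\eta,\eta]$ otherwise. If $|\Delta|\le\rho\eta/(6J^4)$, there is a law $\nu_\Delta$ on $[-\eta,\eta]$, with mass $1-\rho$ at zero, whose first $J$ moments are those of $a+\Delta$ for $a\sim\nu$.
\end{lem}

\begin{proof}
Rescale so that $\eta=1$. Let $q_i$ be the Legendre polynomials, orthonormal under the uniform law. They satisfy $|q_i|\le\sqrt{2i+1}$ on $[-1,1]$. Put
\[
\ell_i=\int\{q_i(a+\Delta)-q_i(a)\}\,d\nu(a).
\]
Markov's polynomial inequality states that $\sup|q'|\le J^2\sup|q|$ on $[-1,1]$ when $\deg q\le J$. Together with Taylor's formula, it gives
\[
|\ell_i|\le(e^{J^2|\Delta|}-1)\sqrt{2i+1}\le2J^2|\Delta|\sqrt{2i+1},\qquad i\le J.
\]
Hence $|\sum_{i=1}^J\ell_iq_i|\le6J^4|\Delta|\le\rho$. Multiply the uniform component of $\nu$ by $1+\rho^{-1}\sum_{i=1}^J\ell_iq_i$. This factor is nonnegative, preserves total mass, and changes the integral of $q_i$ by $\ell_i$.
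\end{proof}

\subsubsection{Main result}

Set
\[
\eta=N^{-1/2},\qquad J=\lceil2L\rceil,\qquad \bar\Delta=\frac{L^3}{n\sqrt t},\qquad \rho=\frac{6J^4\bar\Delta}{\eta}.
\]
Then $\rho\asymp L^7\sqrt{t/N}\to0$. By \eqref{tchoice}, $t\rho\lesssim\smin/\sqrt L$.

For $a\in\mathbb R^t$, put $m_j(a)=\sum_lX_{jl}a_l$. Draw $u_1,\dots,u_t$ independently from $\varphi$. Define $\delta_j=\delta(u_j)$ and $\Delta_l=t^{-1}\sum_jX_{jl}\delta_j$, so that $m_j(\Delta)=\delta_j$. The $\delta_j$ are independent, centered and $O(L^2/n)$. Hoeffding's inequality gives $\max_l|\Delta_l|\le\bar\Delta$ with probability at least $1-2te^{-cL^2}$.

Consider three priors. In each, the coordinates of $a$ are independent given $u$.
\begin{center}
\begin{tabular}{lllll}
\hline
Prior & Law of $a_l$ & Free vector in cell $j$ & Blocks from & $\theta$\\
\hline
$1$ & $\nu$ & $c^1(u_j,m_j(a))$ & $\Pi_{u_j,m_j(a)}$ & $2w\zeta$\\
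$*$ & $\nu$ & $c^0(u_j,m_j(a))$ & $\Pi_0$ & $0$\\
$0$ & $\nu_{\Delta_l}$ & $c^0(u_j,m_j(a)-\delta_j)$ & $\Pi_0$ & $0$\\
\hline
\end{tabular}
\end{center}
For priors $1$ and $*$, call the event $\max_j|m_j(a)|>1/10$ exceptional. For prior $0$, the exceptional events are $\max_l|\Delta_l|>\bar\Delta$ and $\max_j|m_j(a)|>1/8$. On an exceptional event, use free vectors equal to zero and blocks from $\Pi_0$.

These events have probability $o(1)$. Indeed, given $u$, the variable $m_j(a)$ has mean zero or $\delta_j=o(1)$. It is a sum of $t$ independent terms with ranges of length $2\eta$. Hoeffding's inequality bounds each relevant tail by $2e^{-cN/t}$.

\medskip
\textbf{Step 1. Priors $0$ and $1$ lie in the model.} Outside the exceptional events, \eqref{slope} holds with the effect shown in the table. By \eqref{par} and the remarks following \eqref{key}, the coefficient vector with the smaller sparsity bound is a multiple of $a$ plus an intercept. The other has at most $t\le\smax$ nonzero entries. Markov's inequality gives
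\[
\Pr(\|a\|_0\ge\smin)\le t\rho/\smin\to0.
\]
Thus both priors give probability $1-o(1)$ to $\mathcal A_N(H)$.

\medskip
\textbf{Step 2. Priors $1$ and $*$ are indistinguishable.} Given a nonexceptional $a$, the cells are independent. Lemma \ref{cell} bounds the TV between the laws of all the counts by $CtN^{-3/2}$. Averaging over $a$ gives TV $=o(1)$.

\medskip
\textbf{Step 3. Priors $*$ and $0$ are indistinguishable.} Their block observations have the same law and are independent of the free observations. It suffices to compare the free observations before they are reordered.

Fix $u$ with $\max_l|\Delta_l|\le\bar\Delta$. Let $Q(a)$ be the product law of the $tn$ free pairs with moment vectors $c^0(u_j,m_j(a)-\delta_j)$. Its point masses are polynomials in $a$, so they define a complex measure for every $a\in\mathbb C^t$. For real $a$, let $\bar Q(a)=Q(a)$ if $\max_j|m_j(a)|\le1/8$, and let $\bar Q(a)$ be uniform otherwise.

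Prior $0$ mixes $\bar Q(a)$ over the laws $\nu_{\Delta_l}$. Up to TV $o(1)$, prior $*$ mixes it over the translates of $\nu$ by $\Delta_l$. We pass from one mixture to the other one coordinate at a time.

When coordinate $l$ is changed, the other coordinates are independent. They have means $\Delta_{l'}$ and ranges of length $2\eta$. With probability at least $1-2te^{-cN/t}$,
\[
\max_j\Big|\sum_{l'\ne l}X_{jl'}a_{l'}\Big|\le1/10 .
\]
Fix such coordinates and let $a_l$ be complex with $|a_l|\le4\eta$. For one observation, let $\pi$ be its four point masses and let $\pi_0$ be their values at $a_l=0$. Both sum to one, $\pi_0\ge1/8$, and $\pi-\pi_0=O(\eta)$. Therefore
\[
\sum\frac{|\pi|^2}{\pi_0}=1+\sum\frac{|\pi-\pi_0|^2}{\pi_0}\le1+\frac CN .
\]
Multiplying over at most $N$ observations and using Cauchy--Schwarz gives $\|Q(a)\|_1\le C$.

By Cauchy's estimates, the coefficient of $a_l^i$ in $Q(a)$ has $\ell_1$ norm at most $C(4\eta)^{-i}$. For real $|a_l|\le2\eta$, we have $\bar Q(a)=Q(a)$, and this is within $C2^{-J}$ of a polynomial of degree $J$ in $a_l$. The two laws of $a_l$ are supported on $[-2\eta,2\eta]$ and share their first $J$ moments. The $t$ changes therefore have total cost at most
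\[
Ct\{2^{-J}+te^{-cN/t}\}=o(1).
\]

\medskip
\textbf{Step 4. Conclusion.} The sample laws under priors $0$ and $1$ have TV $=o(1)$. Their effects differ by $2w\zeta=2\sigma w^2/n\asymp t/N$. Any estimator thus has error at least $w\zeta$ with probability at least $1/2-o(1)$ under one of the two priors. By Step 1, the same holds for some array in $\mathcal A_N(H)$. The choice \eqref{tchoice} gives the minimum in the theorem. The larger of our two lower bounds is at least half their sum. \qed

\subsection{Auxiliary results for the upper bounds}

By \eqref{avg}, the inequalities of Chebyshev, Hoeffding and Bernstein apply to $(\EN-P)f$ for fixed $f$, with $Pf^2$ as the variance bound. Symmetrization also needs only independence.

\subsubsection{Sparse eigenvalues and the ordinary Lasso}

We use the following inequality of \citet[Section 3]{rv}. Let $U_s$ be the set of $s$-sparse unit vectors, let the $x_i$ be fixed with $\|x_i\|_\infty\le K$, and let the $e_i$ be independent signs. For $p\le N^K$,
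\[
E\sup_{b\in U_s}\Big|\sum_ie_i(x_i'b)^2\Big|\lesssim\sqrt s\,L^2\sup_{b\in U_s}\Big\{\sum_i(x_i'b)^2\Big\}^{1/2}.
\]
By symmetrization, $Z=E\sup_{U_s}|(\EN-P)(x'b)^2|$ satisfies $Z\lesssim L^2\sqrt{s/N}\sqrt{Z+K}$. Consequently, with probability tending to one,
\begin{equation}\label{se}
\tfrac12\kappa\|b\|^2\le\|x'b\|_N^2\le2K\|b\|^2
\quad\text{whenever }\|b\|_0\le N^{1-\kappa/2}.
\end{equation}
Hoeffding's inequality gives $\|\EN[xv]\|_\infty\le\lambda_0/2$ with probability tending to one. On these two events, the deterministic Lasso bounds of \citet[Lemma 4.1 and the proof of Theorem 7.2]{brt} give
\begin{equation}\label{lasso}
\|\hat\mu-\mu\|_1\lesssim s_\mu\sqrt{L/N},\qquad
\|\hat\mu-\mu\|+\|x'(\hat\mu-\mu)\|_N\lesssim\varepsilon_\mu:=\sqrt{s_\mu L/N}.
\end{equation}

\subsubsection{The Lasso with a large penalty}

\begin{lem}\label{big}
Let $1\le s\le N^{1-\kappa}$, $\lambda=\lambda(s)$ and $\varepsilon=(sL/N)^{1/3}$. Let $R$ be a fixed function with $|R|\le1$. Let $\tilde R$ be a possibly data-dependent response with $|\tilde R|\le1$ and $\|\tilde R-R\|_N\lesssim_P\varepsilon$. Let $\hat\gamma$ be the Lasso of $\tilde R$ on $x$ with penalty $\lambda$. Let $\gamma$ minimize $\frac12P(R-x'b)^2+\lambda\|b\|_1$, and put $r=R-x'\gamma$. Then $Pr^2\le1$, both $\|\gamma\|_1$ and $\|\hat\gamma\|_1$ are at most $1/(2\lambda)$, and
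\[
\|x'(\hat\gamma-\gamma)\|_N\lesssim_P\varepsilon,\qquad
\|\hat\gamma-\gamma\|_1\sqrt{L/N}\lesssim_P\varepsilon^2 .
\]
\end{lem}

\begin{proof}
The choice of $\lambda$ gives
\begin{equation}\label{balance}
\lambda^{-1}\sqrt{L/N}=\varepsilon,\qquad \lambda s\sqrt{L/N}=\varepsilon^2,\qquad 1\le\lambda^{-2}\le N^{1-2\kappa/3}.
\end{equation}
Comparing each objective with its value at zero gives the $\ell_1$ bounds, $Pr^2\le1$, and $\|\tilde R-x'\hat\gamma\|_N\le1$.

On the support of $\gamma$ we have $|P[x_jr]|=\lambda$. Since $\|P[xr]\|^2\le KPr^2$, it follows that $\|\gamma\|_0\le K\lambda^{-2}$. Similarly, on the event \eqref{se}, the support of $\hat\gamma$ cannot contain a set $T$ of size $\lfloor2K\lambda^{-2}\rfloor+1$. Such a set would satisfy
\[
|T|\lambda^2=\|\EN[x_T(\tilde R-x'\hat\gamma)]\|^2\le2K .
\]
Thus $b=\hat\gamma-\gamma$ has at most $3K\lambda^{-2}$ nonzero entries. By \eqref{se}, $\|b\|_1\lesssim\lambda^{-1}\|x'b\|_N$.

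The two first-order conditions and monotonicity of the subdifferential of $\|\cdot\|_1$ imply
\[
b'\{\EN[x(\tilde R-x'\hat\gamma)]-P[xr]\}\ge0.
\]
Hence
\[
\|x'b\|_N^2\le\|b\|_1\|(\EN-P)[xr]\|_\infty+\|x'b\|_N\|\tilde R-R\|_N .
\]
We have $P[x_j^2r^2]\le K^2$ and $|x_jr|\lesssim\lambda^{-1}$. Bernstein's inequality and \eqref{balance} give $\|(\EN-P)[xr]\|_\infty\lesssim_P\sqrt{L/N}$. Both conclusions follow.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Write $R=h(y-d\theta)$ and $\hat v=d-x'\hat\mu$.

\medskip
\textbf{Step 1. Inverting the score.} For every function $g$,
\[
\EN\psi(a,\hat\mu,g)-\EN\psi(\theta,\hat\mu,g)=-\int_\theta^a\EN[\hat v\,d\,I(1+b<y<2+b)]\,db .
\]
By Conditions X and I, $P[vd\,I(1+b<y<2+b)]\ge\kappa^2$ for $|b|\le1$. Replacing $P$ by $\EN$ changes this by $O_P(N^{-1/2})$, uniformly in $b$. To see this, symmetrize, order the observations by $y$, and apply the maximal inequality for partial sums. Replacing $v$ by $\hat v$ changes it by $O_P(\varepsilon_\mu)=o_P(1)$. Thus, with probability tending to one,
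\begin{equation}\label{invert}
\tfrac12\kappa^2|a-\theta|\le|\EN\psi(a,\hat\mu,g)|+|\EN\psi(\theta,\hat\mu,g)|
\end{equation}
for all $|a|\le1$ and all $g$. In particular, $|\hat\theta-\theta|\lesssim_P|S(\theta)|$.

Lemma \ref{score} gives $P[vR]=0$. Taking $g=0$ in \eqref{invert} therefore yields
\begin{equation}\label{pilot}
\|\tilde R-R\|_N\le|\tilde\theta-\theta|\lesssim_P\varepsilon_\mu .
\end{equation}

\textbf{Step 2. The estimator using Step 3-1.} Apply Lemma \ref{big} with $s=s_\mu$, noting that $\varepsilon_\mu\le\varepsilon$. We have the identity
\begin{align*}
S(\theta)={}&\EN[vr]-(\hat\gamma-\gamma)'\EN[xv]\\
&-(\hat\mu-\mu)'\EN[x(\tilde R-x'\hat\gamma)]+\EN[x'(\hat\mu-\mu)(\tilde R-R)].
\end{align*}
The second term is $O_P(\varepsilon^2)$ by Lemma \ref{big}. The first-order condition bounds the third by $\lambda\|\hat\mu-\mu\|_1$, which is $O_P(\varepsilon^2)$ by \eqref{lasso} and \eqref{balance}. The fourth is $O_P(\varepsilon_\mu^2)$. Hence
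\begin{equation}\label{exp1}
S(\theta)=\EN[vr]+O_P\{(s_\mu L/N)^{2/3}\}.
\end{equation}
Since $P[vr]=0$ and $P[v^2r^2]\le1$, the first term is $O_P(N^{-1/2})$.

\medskip
\textbf{Step 3. The estimator using Step 3-2.} Put $\varepsilon_g^2=(s_\beta+N^{1/3})L/N$. Then $\log|\mathcal G|\lesssim N\varepsilon_g^2$ and $\varepsilon_\mu\le\varepsilon_g$.

Round $\beta$ to the grid. For $q_i$, take $\inf\{q:\Psi(q)\ge i/M\}$, truncate it to $[-N,N]$, and round it. Since $|x'\beta|\le K^2\sqrt N$ and $\Psi$ is monotone and Lipschitz, this gives $g_1\in\mathcal G$ with $|g_1-g_0|\lesssim N^{-1/3}\le\varepsilon_g$.

By Bernstein's inequality and a union bound, with probability tending to one, every $f=g-g_0$ with $g\in\mathcal G$ satisfies
\begin{equation}\label{bern}
|(\EN-P)f^2|+|\EN[(R-g_0)f]|+|\EN[vf]|\lesssim\varepsilon_g\|f\|_P+\varepsilon_g^2 .
\end{equation}
In particular, $\|f\|_P\lesssim\|f\|_N+\varepsilon_g$. Let $\hat f=\hat g-g_0$ and $f_1=g_1-g_0$. The least squares property gives
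\[
\|\hat f\|_N^2\le\|f_1\|_N^2+2\EN[(R-g_0)(\hat f-f_1)]+2\|\tilde R-R\|_N\|\hat f-f_1\|_N .
\]
Together with \eqref{pilot} and \eqref{bern}, this implies
\begin{equation}\label{grate}
\|\hat f\|_N+\|\hat f\|_P\lesssim_P\varepsilon_g .
\end{equation}
Now expand
\[
S(\theta)=\EN[v(R-g_0)]-\EN[v\hat f]-(\hat\mu-\mu)'\EN[x(R-g_0)]+\EN[x'(\hat\mu-\mu)\hat f].
\]
Hoeffding's inequality gives $\|\EN[x(R-g_0)]\|_\infty\lesssim_P\sqrt{L/N}$. By \eqref{lasso}, \eqref{bern} and \eqref{grate}, the last three terms are $O_P(\varepsilon_g^2)$. Therefore
\begin{equation}\label{exp2}
S(\theta)=\EN[v(R-g_0)]+O_P(s_\beta L/N+LN^{-2/3}).
\end{equation}
The first term has mean zero and variance at most $1/N$. Equations \eqref{invert}, \eqref{exp1} and \eqref{exp2} prove the theorem. \qed

\subsection{Proof of Theorem \ref{cf}}

Each half has average law $P$. Thus the fits $\hat\mu_k,\hat g_k$ computed outside $I_k$ satisfy \eqref{lasso} and \eqref{grate}. Condition on the observations outside $I_k$. By Lemma \ref{score}, the average of $\psi(\theta,\hat\mu_k,\hat g_k)$ over $I_k$ has conditional mean
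\[
P[x'(\hat\mu_k-\mu)(\hat g_k-g_0)]=O_P(\varepsilon_\mu\varepsilon_g).
\]
Its conditional variance is $O_P(1/N)$.

By Markov's inequality, the empirical norm of $x'(\hat\mu_k-\mu)$ on $I_k$ is $o_P(1)$. The proof of \eqref{invert} therefore applies to the cross-fitted score, and the error is $O_P(N^{-1/2}+\varepsilon_\mu\varepsilon_g)$. If $s_\beta\ge N^{1/3}$, then $\varepsilon_\mu\varepsilon_g\lesssim L\sqrt{s_\mu s_\beta}/N$. Otherwise, $\varepsilon_\mu\varepsilon_g\lesssim LN^{-2/3}=o(N^{-1/2})$. \qed

\subsection{Proof of Corollary \ref{ci}}

(i) Here $r_N=o(N^{-1/2})$. By \eqref{exp1} and \eqref{exp2},
\[
S(\theta)=\EN\psi^*+o_P(N^{-1/2}),\qquad \psi^*=v(R-g^*),
\]
where the fixed function $g^*$ is $x'\gamma$ or $g_0$. We have $P\psi^*=0$ and $P\psi^{*2}\le1$. When Step 3-1 is used, $\lambda^{-2}=Nr_N/L=o(\sqrt N)$. In both cases, therefore, $\sup|g^*|+\sup|\hat g|=o(N^{1/4})$.

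Chebyshev's inequality gives $(\EN-P)\psi^{*2}=o_P(1)$. Since $\varepsilon_\mu^2\le r_N$,
\[
\|\psi(\hat\theta,\hat\mu,\hat g)-\psi^*\|_N\lesssim_P N^{1/4}\varepsilon_\mu+|\hat\theta-\theta|+\|\hat g-g^*\|_N=o_P(1).
\]
Thus $\hat\sigma^2=\max(\kappa,P\psi^{*2})+o_P(1)$.

The variable $\sqrt N\EN\psi^*$ has mean zero and variance at most $P\psi^{*2}$. Pass to a subsequence along which this variance and $P\psi^{*2}$ converge. The centered summands are independent and uniformly $o(1)$, so the limit is normal, possibly degenerate. Its variance is at most the limit of $\hat\sigma^2$. This proves coverage. The diameter bound follows from \eqref{invert}.

(ii) For $H=N$, the minimum in Theorem \ref{lower} is now of larger order than $N^{-1/2}$. Any point chosen from a confidence set with both properties would be an estimator contradicting that theorem. \qed

\subsection{Proof of Theorem \ref{linear}}

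For the lower bound, take $y=B$ in the proof of Theorem \ref{lower}. Equation \eqref{slope} is then the linear model with the parameters \eqref{par}, and the rest of the proof is unchanged.

For the upper bound, let $e=y-d\theta-x'\beta$, so that $|e|\le2$. We have
\[
P(ad+x'b)^2=a^2Pv^2+P\{x'(b+a\mu)\}^2,\qquad Pv^2\ge\kappa^2,\qquad \|\mu\|\le\kappa^{-1/2}.
\]
Hence the second-moment matrix of $(d,x)$ is well conditioned. Let $\hat\beta$ be the coefficient on $x$ in the Lasso of $y$ on $(d,x)$ with penalty $\lambda_0$. As in \eqref{lasso}, $\|\hat\beta-\beta\|_1\lesssim_Ps_\beta\sqrt{L/N}$. Also, $\|\EN[xe]\|_\infty\lesssim_P\sqrt{L/N}$.

Given a Lasso $\hat\gamma$ of $d$ on $x$ with penalty $\lambda$, put $\hat r=d-x'\hat\gamma$ and
\[
\check\theta=\EN[\hat r(y-x'\hat\beta)]\big/\EN[\hat rd].
\]
For any fixed $\gamma$ and $r=d-x'\gamma$, the first-order condition $\|\EN[x\hat r]\|_\infty\le\lambda$ gives
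\begin{equation}\label{lin}
|\EN[\hat rd]|\,|\check\theta-\theta|\le|\EN[re]|+\|\hat\gamma-\gamma\|_1\|\EN[xe]\|_\infty+\lambda\|\hat\beta-\beta\|_1 .
\end{equation}
Note that $P[re]=0$. There are three cases.

\textbf{Case 1: $r_N=\smax L/N$.} Use $\check\theta$ with $\lambda=\lambda_0$, and take $\gamma=\mu$. By \eqref{lasso}, the right side of \eqref{lin} is $O_P(N^{-1/2}+r_N)$. Also, $\EN[\hat rd]=Pv^2+o_P(1)$.

\textbf{Case 2: $r_N=(s_\beta L/N)^{2/3}$.} Use $\check\theta$ with $\lambda=\lambda(s_\beta)$. Take $\gamma$ from Lemma \ref{big} with $\tilde R=R=d$. By that lemma and \eqref{balance}, the right side of \eqref{lin} is $O_P(N^{-1/2}+r_N)$. The variance of $\EN r^2$ is $O(\lambda^{-2}/N)=o(1)$. Therefore
\[
\EN[\hat rd]=\|\hat r\|_N^2+\lambda\|\hat\gamma\|_1\ge Pr^2-o_P(1)\ge\kappa^2-o_P(1).
\]

\textbf{Case 3: $r_N=(s_\mu L/N)^{2/3}$.} Run Steps 1, 2, 3-1 and 4 with $h(y-da)$ replaced by $(y-da)/2$. This response is bounded by one and Lipschitz in $a$, and $P[v(y-d\theta)]=0$. The score is linear in $a$ with slope $-\EN[\hat vd]/2=-Pv^2/2+o_P(1)$. Hence \eqref{invert} holds with a different constant. The proofs of \eqref{pilot} and \eqref{exp1} apply without change. \qed

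\begin{thebibliography}{99}\small

\bibitem[An et~al.(2026)]{an} An, Z., M. Dagdoug, D. Haziza, and Y. Till\'e (2026): ``Agnostic Model-Assisted Estimation with Machine Learning for Survey Data,'' arXiv:2609.10904.

\bibitem[arXiv:2612.16125(2026)]{onepsu} arXiv:2612.16125 (2026): ``Cross-Fitting for Adjusted Group Comparisons in Surveys with One Sampled Cluster per Stratum.''

\bibitem[Belloni et~al.(2014)]{bch} Belloni, A., V. Chernozhukov, and C. Hansen (2014): ``Inference on Treatment Effects after Selection among High-Dimensional Controls,'' \emph{Review of Economic Studies}, 81, 608--650.

\bibitem[Belloni et~al.(2019)]{bck} Belloni, A., V. Chernozhukov, and K. Kato (2019): ``Valid Post-Selection Inference in High-Dimensional Approximately Sparse Quantile Regression Models,'' \emph{Journal of the American Statistical Association}, 114, 749--758.

\bibitem[Bickel et~al.(2009)]{brt} Bickel, P., Y. Ritov, and A. Tsybakov (2009): ``Simultaneous Analysis of Lasso and Dantzig Selector,'' \emph{Annals of Statistics}, 37, 1705--1732.

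\bibitem[Bradic et~al.(2019)]{bcnz} Bradic, J., V. Chernozhukov, W. Newey, and Y. Zhu (2019): ``Minimax Semiparametric Learning with Approximate Sparsity,'' arXiv:1912.12213.

\bibitem[Bradic et~al.(2022)]{bfz} Bradic, J., J. Fan, and Y. Zhu (2022): ``Testability of High-Dimensional Linear Models with Nonsparse Structures,'' \emph{Annals of Statistics}, 50, 615--639.

\bibitem[Bradic and Guo(2016)]{bg} Bradic, J., and J. Guo (2016): ``Robust Confidence Intervals in High-Dimensional Left-Censored Regression,'' arXiv:1609.07165.

\bibitem[Buchinsky and Hahn(1998)]{bh} Buchinsky, M., and J. Hahn (1998): ``An Alternative Estimator for the Censored Quantile Regression Model,'' \emph{Econometrica}, 66, 653--671.

\bibitem[Cai and Guo(2017)]{cg} Cai, T., and Z. Guo (2017): ``Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity,'' \emph{Annals of Statistics}, 45, 615--646.

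\bibitem[Cai and Low(2011)]{cl} Cai, T., and M. Low (2011): ``Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional,'' \emph{Annals of Statistics}, 39, 1012--1041.

\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' \emph{Econometrics Journal}, 21, C1--C68.

\bibitem[Chiba and Morikawa(2026)]{chiba} Chiba, H., and K. Morikawa (2026): ``Semiparametric Efficient Inference under Non-Informative Complex Survey Designs,'' arXiv:2609.17288.

\bibitem[Garg et~al.(2023)]{garg} Garg, S., C. Pabbaraju, K. Shiragur, and G. Valiant (2023): ``Testing with Non-Identically Distributed Samples,'' arXiv:2311.11194.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr} H\'ebert-Johnson, U., M. Kim, O. Reingold, and G. Rothblum (2018): ``Multicalibration: Calibration for the (Computationally-Identifiable) Masses,'' \emph{International Conference on Machine Learning}.

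\bibitem[Hong(2023)]{hong} Hong, S. (2023): ``Censored Quantile Regression with Many Controls,'' arXiv:2303.02784.

\bibitem[Honor\'e and Powell(1994)]{hp} Honor\'e, B., and J. Powell (1994): ``Pairwise Difference Estimators of Censored and Truncated Regression Models,'' \emph{Journal of Econometrics}, 64, 241--278.

\bibitem[Javanmard and Montanari(2018)]{jm} Javanmard, A., and A. Montanari (2018): ``Debiasing the Lasso: Optimal Sample Size for Gaussian Designs,'' \emph{Annals of Statistics}, 46, 2593--2622.

\bibitem[Karim(2026)]{karim} Karim, M. E. (2026): ``Finite-Population Inference for Cross-Fitted Estimators of Treatment Contrasts in Stratified Multistage Surveys,'' arXiv:2610.36402.

\bibitem[Lepski et~al.(1999)]{lns} Lepski, O., A. Nemirovski, and V. Spokoiny (1999): ``On Estimation of the $L_r$ Norm of a Regression Function,'' \emph{Probability Theory and Related Fields}, 113, 221--253.

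\bibitem[M\"uller and van de Geer(2016)]{mvdg} M\"uller, P., and S. van de Geer (2016): ``Censored Linear Model in High Dimensions,'' \emph{TEST}, 25, 75--92.

\bibitem[Powell(1986)]{powell} Powell, J. (1986): ``Censored Regression Quantiles,'' \emph{Journal of Econometrics}, 32, 143--155.

\bibitem[Robins et~al.(1992)]{rmn} Robins, J., S. Mark, and W. Newey (1992): ``Estimating Exposure Effects by Modelling the Expectation of Exposure Conditional on Confounders,'' \emph{Biometrics}, 48, 479--495.

\bibitem[Robins and Tsiatis(1991)]{rt} Robins, J., and A. Tsiatis (1991): ``Correcting for Non-Compliance in Randomized Trials Using Rank Preserving Structural Failure Time Models,'' \emph{Communications in Statistics: Theory and Methods}, 20, 2609--2631.

\bibitem[Rudelson and Vershynin(2008)]{rv} Rudelson, M., and R. Vershynin (2008): ``On Sparse Reconstruction from Fourier and Gaussian Measurements,'' \emph{Communications on Pure and Applied Mathematics}, 61, 1025--1045.

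\end{thebibliography}

\end{document}
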